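# Posiforms of Bounded Degree Can Beat Linearly Many Rounds of Lift and Project by Any Constant Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Boros and Lari compared three kinds of relaxations of the Boolean Quadric Polytope: those given by inequalities in few variables, by lift and project, and by posiforms of low degree (the Sherali–Adams hierarchy). We show that linearly many levels of the first two kinds can fall short of a fixed level of the third by any prescribed factor. For every $C$ there are $r$ and $\delta>0$ such that, for all large $n$, some weighted Min-UnCut instance on $n$ vertices has the following two properties. A posiform of degree $r$ proves that its optimum is at least $C$. The lower bound from $\delta n$ rounds of the semidefinite Lovász–Schrijver procedure, which implies every valid inequality in $\delta n$ variables, is at most 1. As a consequence, there are metrics whose subsets of linear size embed isometrically in $\ell_1$, but which are at distortion at least $C$ from every metric with consistent embeddings of its subsets of a fixed size. The constants depend on $C$, and $\delta$ must tend to zero as $C$ grows.

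## Basic Notations and Definitions

Let $\mathbb B=\{0,1\}$ and $[n]=\{1,\dots,n\}$. A *pseudo-Boolean function* (PBF) is a map $\mathbb B^n\to\mathbb R$, identified with its multilinear polynomial. The *literals* are the $x_i$ and $\bar x_i=1-x_i$. A *term* is a product of literals, and a *posiform* is a nonnegative combination of terms.

For a quadratic PBF $f$, let $L_f(x,y)$ be the affine function obtained by writing $y_{ij}$ for $x_ix_j$. The *Boolean Quadric Polytope* $\mathbf{BQ}$ is the convex hull of the points $(x,(x_ix_j)_{i<j})$ with $x\in\mathbb B^n$ (Padberg 1989). The *standard linearization* $\mathbf{SL}$ is given by $L_T\ge0$ for all terms $T$ of degree at most 2. Every set $\mathbf K\supseteq\mathbf{BQ}$ yields a lower bound
$$\operatorname{lb}(\mathbf K,f)=\inf_{\mathbf K}L_f\le\min f .$$

An *uncut posiform* is a posiform
$$\phi=\sum_{i<j}w_{ij}(x_ix_j+\bar x_i\bar x_j),\qquad w_{ij}\ge0 .$$
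Minimizing it is the weighted Min-UnCut problem, the complement of Max-Cut. When convenient, we let Boolean variables take the values $\pm1$.

## Cones and Polyhedral Hierarchies

We use the notation of (Boros and Lari 2014), and add one hierarchy that is at least as strong as their lift and project hierarchies.

### Functions in $k$ variables and degree $k$ posiforms

Let $\mathcal F_k$ be the cone generated by the nonnegative quadratic PBFs in at most $k$ variables. Let $\mathcal G_k$ be the cone of quadratic PBFs that have a posiform of degree at most $k$. The inequalities $L_f\ge0$ define $\mathbf P_k$ as $f$ runs over $\mathcal F_k$ (Boros, Crama, and Hammer 1990), and $\mathbf Q_k$ as $f$ runs over $\mathcal G_k$.

An *$r$-local distribution* is a linear functional $\tilde{\mathbb E}$ on the PBFs of degree at most $r$ that is nonnegative on terms and has $\tilde{\mathbb E}1=1$. Equivalently, it is a consistent family of probability distributions, one for each set of at most $r$ variables. By linear programming duality, a quadratic $f$ lies in $\mathcal G_r$ if and only if $\tilde{\mathbb E}f\ge0$ for every $r$-local distribution. Thus $\mathbf Q_r$ is the relaxation of (Sherali and Adams 1990), and for fixed $r$ its bound is the value of a linear program of polynomial size.

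### Lift and project hierarchies

One round of lift and project multiplies the current inequalities by all literals, linearizes, and projects back to $(x,y)$. After $k-2$ rounds, $\mathbf{SL}$ becomes $\mathbf R_k$. It becomes $\bar{\mathbf R}_k\subseteq\mathbf R_k$ if the three linearizations of each cubic monomial are identified.

A standard property of the procedure is that, for any $k-2$ variables, each point of $\mathbf R_k$ is a convex combination of points of $\mathbf{SL}$ that are integral on those variables. Since $\mathbf{SL}=\mathbf{BQ}$ in two variables, this gives $\mathbf R_k\subseteq\mathbf P_k$.

Fix $s\ge2$. Let $\mathcal N^s_0$ be the set of linear functionals on the PBFs of degree at most $2s$ such that $\tilde{\mathbb E}1=1$ and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le s$. Let $\mathcal N^s_{k+1}$ consist of the functionals that, for every set $J$ of at most $s$ variables, are convex combinations of members of $\mathcal N_k^s$ that are integral on $J$. Let $\mathbf S^s_k$ be the projection of $\mathcal N^s_k$ to $(x,y)$. This hierarchy keeps all moments of degree $2s$ and imposes the semidefinite constraint in every round.

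**Lemma 1** *We have $\mathbf S^s_k\subseteq\bar{\mathbf R}_{k+2}\subseteq\mathbf R_{k+2}\subseteq\mathbf P_{k+2}$. Moreover, $\mathbf S^s_k$ is contained in the result of $k$ rounds of the semidefinite operator of (Lovász and Schrijver 1991), applied to $\mathbf{SL}$ in all coordinates $(x,y)$.*

**Proof.** Each term is its own square, which settles $k=0$. Let $\tilde{\mathbb E}\in\mathcal N^s_{k+1}$, let $L_g\ge0$ be valid after $k$ rounds, and let $u$ be a literal, $x_ix_j$, or $1-x_ix_j$. Decompose $\tilde{\mathbb E}$ into functionals $\tilde{\mathbb E}'\in\mathcal N^s_k$ that are integral on the variables of $u$. By Cauchy–Schwarz and induction, $\tilde{\mathbb E}'[ug]=\tilde{\mathbb E}'[u]\,\tilde{\mathbb E}'[g]\ge0$. So the moments of $\tilde{\mathbb E}$ satisfy all lifted inequalities. Their matrix is positive semidefinite by definition. □

## Relations among the hierarchies

At equal levels, the posiform bound is at least as good as the local and the linear lift and project bounds (Laurent 2003; Boros and Lari 2014). The hierarchies coincide at level 3, by the description of $\mathcal G_3$ in (Boros, Crama, and Hammer 1992). Boros and Lari separated them at levels 4 and 5 with functions of five and six variables.

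The closest asymptotic comparison that we know concerns Max-Cut. Linearly many rounds of the linear Lovász–Schrijver operator, applied to the relaxation used in (Schoenebeck, Trevisan, and Tulsiani 2007), leave a gap close to 2. Sherali–Adams of degree $n^\alpha$ does better (O'Donnell and Schramm 2019; Hopkins, Schramm, and Trevisan 2020). That comparison needs growing degree and does not extend to the semidefinite operator. Our main result has neither restriction, and its ratio is arbitrarily large.

**Theorem 2** *For every $C\ge1$ and $s\ge2$ there are an integer $r$ and a $\delta>0$ such that, for all sufficiently large $n$, some uncut posiform $\phi$ in $n$ variables satisfies*
$$\phi-C\in\mathcal G_r\qquad\text{and}\qquad \operatorname{lb}(\mathbf S^s_k,\phi)\le1\quad\text{for all }k\le\delta n .$$

Charikar, Makarychev, and Makarychev (2009; 2010) constructed metrics whose small subsets embed in $\ell_1$, and used related constructions to obtain Sherali–Adams solutions. Theorem 2 shows that local embeddability alone cannot provide such solutions, even approximately.

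Call a metric $d$ *$r$-consistent* if every set $A$ of at most $r$ points carries a nonnegative measure $\nu_A$ on its subsets, with two properties:

- For $u,v\in A$, the subsets separating $u$ from $v$ have total measure $d(u,v)$.
- For $A'\subseteq A$, the trace of $\nu_A$ on $A'$ agrees with $\nu_{A'}$ on the nonempty proper subsets.

These are the metrics allowed by the Sherali–Adams relaxation of Sparsest Cut.

**Corollary 3** *For every $C\ge1$ there are $r$ and $\delta>0$ such that, for all large even $n$, some $n$-point metric $d$ has the following properties. Every set of at most $\delta n$ points embeds isometrically in $\ell_1$, and no $r$-consistent metric $d'$ satisfies $d\le d'\le Cd$.*

The constant $\delta$ in Theorem 2 has to depend on $C$.

**Proposition 4** *Every quadratic posiform $\phi$ satisfies $\min\phi\le2\lceil n/(k-2)\rceil\operatorname{lb}(\mathbf R_k,\phi)$ for $k\ge3$.*

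The proof of Theorem 2 starts from a false statement that double counting refutes: an 8-regular graph has an orientation with all indegrees at most 3. We encode the orientation so that moments of degree $2s$ cannot see it. We then amplify the contradiction and convert it into an uncut posiform. Both steps increase the size by a constant factor, keep the orientation hidden, and are sound against $r$-local distributions.

Several ideas are borrowed.

- Hiding a product in random shares comes from zero knowledge (Kilian 1988). The semidefiniteness argument is Grigoriev's (2001), and the adversary argument follows (Buresh-Oppenheim et al. 2006).
- The amplification uses labels on balls (Dinur 2007) and collision probabilities (Dinur and Steurer 2014). Layered label systems go back to (Dinur et al. 2005); see (Karthik and Minzer 2026) for quasi-linear ones.
- Folding is from (Bellare, Goldreich, and Sudan 1998). Threshold queries, with perturbation and single-entry tests, appear in the NP-hardness proof for Min-UnCut of (OpenAI 2026).
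- Our use of the single-entry test reflects the nonextendability results of (Figiel, Johnson, and Schechtman 1988; Makarychev and Makarychev 2016). Lemma 9 is a finite form of an interlacing argument, as in (Kalton 2007).

### A hidden orientation

There is a $\delta_0>0$ such that, for all large even $|V|$, some union $G$ of eight perfect matchings $\sigma_1,\dots,\sigma_8$ on $V$ satisfies:
$$\text{every }U\subseteq V\text{ with }|U|\le\delta_0|V|\text{ spans at most }\tfrac32|U|\text{ edges.}\tag{1}$$
Indeed, for random matchings, (1) fails with probability at most
$$\sum_{1\le u\le\delta_0|V|}(e|V|/u)^u\,2^{8u}\,(2u/|V|)^{3u/2},$$
which is less than 1 for small $\delta_0$. Fix such a $G$. Let $\sigma_0$ be the identity, and let $B(v,R)$ be the ball of radius $R$ around $v$.

Put $t=6s+1$ and fix a prime $p>\max(16,t)$. Each vertex has eleven *ports*. Ports $1,\dots,8$ are its edges, and the other three are private. Each port carries $t$ *signs* $\varepsilon_1,\dots,\varepsilon_t\in\{\pm1\}$, and the two ends of an edge share its signs. Fix constants $o(v,i)\in\{\pm1\}$ that are opposite at the two ends of every edge, and put
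$$\operatorname{dir}(v,i)=o(v,i)\,\varepsilon_1\cdots\varepsilon_t .$$
A port with $\operatorname{dir}=-1$ is *incoming*.

The *gadget* at $v$ is a network with one unknown in $\mathbb F_p$ on each arc. For every port it has $t$ consecutive tiers of $t$ nodes, and it has one central tier of $t$ nodes. Each node of a port has an arc to every node of the next tier, where the central tier follows the last tier of each port. Every node imposes one equation, called a *check*:

- in the first tier of port $i$, outflow $=o(v,i)\,\varepsilon_1$;
- in tier $j\ge2$ of a port, outflow $=\varepsilon_j\cdot$ inflow;
- in the central tier, inflow $=5$.

There are $M=11t^2+t$ checks, and each contains at most one sign. The *variables* of a check are its unknowns and its sign. Checks and variables have the same names in all gadgets.

For fixed signs and a set $A$ of fewer than $t$ checks of a gadget, let $\mu_A$ be the uniform distribution on the solutions of the equations in $A$.

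**Lemma 5** *The distributions $\mu_A$ are consistent under restriction. The gadget is solvable if and only if exactly three ports are incoming. In that case, a uniformly random solution has the marginals $\mu_A$.*

**Proof.** Each node of $A$ has a neighbor outside $A$. So its equation contains an unknown that occurs in no other equation of $A$, which gives consistency.

Multiply the unknowns leaving tier $j$ of a port by $\varepsilon_{j+1}\cdots\varepsilon_t$. The checks become ordinary flow equations, with total supply $t\sum_i\operatorname{dir}(v,i)$ and total demand $5t$. The network is connected, so they are solvable exactly when $\sum_i\operatorname{dir}(v,i)=5$. It stays connected when $A$ is deleted. Hence in the solvable case every solution of the checks in $A$ extends, and by linearity all have equally many extensions. □

In particular, every solution of the gadget at $v$ satisfies
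$$\sum_{i=1}^8\operatorname{dir}(v,i)\ge2.\tag{2}$$

We use several independent copies of this system, all on the same graph $G$. A Boolean function of their variables is *simple of radius $R$* if there are a vertex $v$ and one check name $a_c$ for each copy $c$, such that the function depends only on the variables of the checks $a_c$ at the gadgets in $B(v,R)$.

Any $6s$ simple functions have a joint law, which we call the *free law*. All signs are uniform and independent. Given the signs, the unknowns in each gadget of each copy are drawn independently from the appropriate $\mu_A$.

**Lemma 6** *Let $X_1,\dots,X_n$ be simple of radius $R$. Their moments of degree at most $2s$ under the free law define a member of $\mathcal N^s_k$, provided that $5ks\,9^R\le\delta_0|V|$.*

**Proof.** A *state* consists of a set $U\subseteq V$ and a solution of all gadgets in $U$, in all copies. We require that every vertex outside $U$ has at most one edge to $U$. A state defines a functional: keep the fixed values, and use the free law for the other signs and gadgets. We start from $U=\emptyset$.

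First we show that this functional lies in $\mathcal N_0^s$. Fix all signs. A polynomial of degree at most $s$ in the $X_i$ is a linear combination of additive characters $\chi$ of the unknowns, each involving at most $s$ checks per gadget and copy. The unknowns of any three such characters are jointly uniform on an affine space. So $\tilde{\mathbb E}[\chi\bar\chi']=0$ unless $\chi\bar\chi'$ is almost surely constant. The latter relation is transitive, and the constants multiply. The matrix $(\tilde{\mathbb E}[\chi\bar\chi'])$ is therefore block diagonal with positive semidefinite blocks of rank one. Averaging over the signs proves the claim.

Now let $J$ be a set of at most $s$ of the $X_i$. Add to $U$ the at most $s9^R$ vertices on which they depend. Then repeatedly add any vertex with at least two edges to the current set, and call the result $U'$.

Suppose that $T$ vertices have been requested in all rounds so far. Every other added vertex brought two edges, so (1) gives $2(|U'|-T)\le\frac32|U'|$, that is, $|U'|\le4T$. Applying this after each addition shows that (1) remains applicable for $k$ rounds.

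By (1) and Hall's theorem, the edges inside $U'\setminus U$ have an orientation with indegrees at most 2. Direct the edges from $U'\setminus U$ to $V\setminus U'$ outwards. Counting its at most one edge to $U$, each new vertex has at most three incoming edges. Use its private ports to make the number exactly three. In every copy, draw the signs of each newly directed port uniformly subject to their product. Then draw uniform solutions of the new gadgets. This gives a random new state in which the variables of $J$ are constant.

A monomial of degree at most $2s$ involves at most $2s$ check names per copy. By Lemma 5, its expectation given all signs is computed from the same distributions $\mu_A$ before and after this step. That expectation depends on at most $2s<t$ signs of each port, and on the newly directed ports those signs are still uniform and independent. So the old functional is the average of the new ones. Induction on the number of remaining rounds finishes the proof. □

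### A game that counting can refute

Take $\ell$ copies of the system. Choose $v_0\in V$ uniformly and put $v_c=\sigma_{i_c}v_{c-1}$, with independent uniform *steps* $i_c\in\{0,\dots,8\}$. For each copy $c$, choose a uniform check name $a_c$ and a uniform variable name $b_c$ in that check.

- The *upper player* sees $v_\ell$ and all $a_c$. She assigns values to the variables of check $a_c$ of copy $c$, for all $c$ and all gadgets in $B(v_\ell,2\ell)$. Her answer must satisfy these checks.
- The *lower player* sees $v_0$ and all $b_c$. He assigns values to the variable $b_c$ of copy $c$, for all $c$ and all gadgets in $B(v_0,\ell)$.

They win if their answers agree. The players may randomize.

We also need strategies that are read from a local distribution. Suppose that Boolean variables are attached to the vertices of $G$. A strategy has *range* $R$ if the distribution of its answer to each question is a function of the variables attached within distance $R$ of the player's vertex.

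**Lemma 7** *For every $\eta>0$ there is an $\ell=\ell(s,\eta)$ such that the winning probability is at most $\eta$. For strategies of range $R$, the same bound holds in expectation under every $r$-local distribution, provided that each ball of radius $R+\ell$ carries at most $r$ variables.*

**Proof.** Given $v_i$, $a_1,\dots,a_i$ and $b_{i+1},\dots,b_\ell$, draw $M$ conditionally independent samples of the upper answer. Let $\Pi_i$ be the probability that they all agree on the variables $b_c$, $c>i$, at the gadgets in $B(v_i,\ell-i)$. We show that
$$\Pi_{i-1}\le(1-\gamma_0/10)\,\Pi_i\tag{3}$$
for some $\gamma_0>0$ depending only on $s$.

Fix $a_c$ for $c<i$ and $b_c$ for $c>i$; we average over them at the end. Put $q=\ell-i$. For $W\subseteq V$, the *$W$-class* of an answer is its restriction to the variables $b_c$, $c>i$, at the gadgets in $W$. Let $\Psi(u,a)$ be the law of the upper answer given $v_i=u$ and $a_i=a$.

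Fix a vertex $v$ and a $B(v,q+1)$-class $j$. Let $u$ range over $\sigma_0v,\dots,\sigma_8v$. Let $F(u,a,\alpha)$ be the probability under $\Psi(u,a)$ that the class is $j$ and that the answer to check $a$ of copy $i$ on $B(v,1)$ is $\alpha$. Define
$$T_j=\mathbb E_{u,a}\Big(\sum_\alpha F(u,a,\alpha)\Big)^M,\qquad
\Lambda_j=\mathbb E_b\sum_z\Big(\mathbb E_{u,a\mid b}\sum_{\alpha:\ \alpha|_b=z}F(u,a,\alpha)\Big)^M,$$
where $z$ runs over the assignments to the variables named $b$ on $B(v,1)$. For each solution $\beta$ of all gadgets in $B(v,1)$, put
$$g_v(j,\beta)=\min_u\prod_aF(u,a,\beta|_a).$$

By convexity, $\Lambda_j\le T_j$. Suppose that $\Lambda_j=T_j>0$. The incidence graph of checks and variables is connected, so the sums $\sum_\alpha F(u,a,\alpha)$ are all equal. Also, for each $b$, one assignment $z$ carries all the mass. These assignments form a solution $\beta$ with $g_v(j,\beta)=T_j$.

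The three quantities are continuous and homogeneous of degree $M$ in $F$, and there are finitely many shapes of $B(v,1)$. Compactness gives a $\gamma_0\in(0,1)$ such that always
$$T_j-\Lambda_j\ge\gamma_0\Big(0.9\,T_j-\sum_\beta g_v(j,\beta)\Big).\tag{4}$$

Next comes the double counting. For an edge $e=vv'$, define $g_e(j,\beta)$ in the same way, but with $u\in\{v,v'\}$, with $j$ a $(B(v,q)\cup B(v',q))$-class, and with $\beta$ a solution of the two gadgets at $v$ and $v'$. Write $|g_v|$ and $|g_e|$ for the total masses over all $(j,\beta)$.

The product over $a$ is the probability that $M$ independent answers, one for each check name, all have class $j$ and fit together to $\beta$. These events are disjoint for different $(j,\beta)$. This has two consequences.

First, the image of $g_v$ under restriction is at most $g_e$ pointwise.

Second, $|g_e|$ is at most the probability that these $M$ answers, drawn with $u=v$, have a common $B(v,q)$-class. By the AM–GM inequality, the average of this probability is at most $\Pi_i$.

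Let $\Phi(v,e)$ be the sum of $g_e(j,\beta)$ times the value of $\operatorname{dir}$ that $\beta$ gives to $e$ at $v$. Then $\Phi(v,e)=-\Phi(v',e)$. By (2) and the first consequence,
$$\sum_{e\ni v}\Phi(v,e)\ \ge\ 2|g_v|-\sum_{e\ni v}\big(|g_e|-|g_v|\big)=10|g_v|-\sum_{e\ni v}|g_e| .$$
The left side sums to zero over $v$. Therefore the average of $|g_v|$ is at most $0.8\,\Pi_i$.

Since $B(u,q)\subseteq B(v,q+1)$, the average of $\sum_jT_j$ is at most $\Pi_i$. The average of $\sum_j\Lambda_j$ is at least $\Pi_{i-1}$, because it asks for agreement in copy $i$ only on $B(v,1)$. Summing (4) gives $\Pi_{i-1}\le(1-0.9\gamma_0)\Pi_i+0.8\gamma_0\Pi_i$, which is (3).

Let $w$ be the winning probability given the lower player's question. Then $\mathbb Ew^M\le\Pi_0\le(1-\gamma_0/10)^\ell$, and $w\le\eta/2+(2/\eta)^{M-1}w^M$. So $\mathbb Ew\le\eta$ for large $\ell$.

Finally, the proof adds up inequalities, one group for each vertex $v$, and uses only linear identities between the groups. For strategies of range $R$, each inequality involves only the variables attached to $B(v,R+\ell)$ and holds for all their values. It is therefore preserved by an $r$-local distribution. □

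### The posiform

For $g:\mathbb Z_N^m\to\mathbb R$, let $\operatorname{Inf}_j(g)=\mathbb E\operatorname{Var}_{x_j}g$ and $\operatorname{Stab}_\rho(g)=\mathbb E\,g(x)g(x')$. Here $x$ is uniform, and each coordinate of $x'$ independently copies that of $x$ with probability $\rho$ and is otherwise uniform.

We use the following consequence of the Majority is Stablest theorem (Mossel, O'Donnell, and Oleszkiewicz 2010, Theorem 4.4) and Gaussian hypercontractivity. *For $N\ge2$, $0<\rho<1$ and $\zeta>0$ there is a $\tau>0$ such that, for every $m$, every $g:\mathbb Z_N^m\to[0,1]$ with all influences at most $\tau$ satisfies*
$$\operatorname{Stab}_\rho(g)\le(\mathbb Eg)^{\kappa}+\zeta,\qquad \kappa=\frac2{1+\rho}.\tag{5}$$

Given $C$, choose constants in this order:

1. $\rho\in(0,1)$ with $2(2-2\rho)^{1/3}\le1/(40C)$.
2. An integer $K$ with $K(7C/K)^\kappa\le1/8$.
3. $N=15K^4$, $\eta=1/N$, $\zeta=1/(400CK)$, and $\tau$ from (5).
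4. $\gamma\in(0,1/2]$ with $2(2\gamma)^{1/3}\le\zeta/2$.
5. An odd $m\ge1/\gamma$ with $m^{-1/2}\le\zeta/2$ and $20C/(\gamma\tau\sqrt m)\le\zeta$.
6. $L$ from Lemma 9 below, and $\ell$ from Lemma 7.

Take $L\ell$ copies of the system. Draw $v_0,\dots,v_{L\ell}$ and the names $a_c,b_c$ as in the game. For $0\le l\le L$, the *view* of layer $l$ consists of $v_{l\ell}$, the $a_c$ with $c\le l\ell$, and the $b_c$ with $c>l\ell$.

Let $\Omega_l$ be the set of assignments to the variables named by this view, at all gadgets in $B(v_{l\ell},(L+l)\ell)$, that satisfy the named checks. Restriction gives maps
$$\Omega_L\to\Omega_{L-1}\to\dots\to\Omega_0 .$$
We regard a function on one of these sets as a function on all higher ones.

There are two kinds of $\pm1$ variables.

- For each $m$-subset $S\subseteq[L]$, each possible tuple of views of the layers in $S$, and each tuple $h$ of functions $h_l:\Omega_l\to\{\pm1\}$, $l\in S$, there is a variable $X_S(h)$. We identify $X_S(-h)$ with $-X_S(h)$. Its *intended value* at an assignment $\omega$ is the sign of $\sum_{l\in S}h_l(\omega)$.
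- For each view of layer $L$ and each $y:\Omega_L\to\{-m,\dots,m+1\}$, there is a variable $Y(y)$. Its intended value is $+1$ exactly when $y(\omega)\ge0$.

The views are suppressed in the notation. Attach each variable to the vertex in its highest view. Each vertex then carries a bounded number of variables. The intended values, extended arbitrarily to assignments that violate a check, are simple functions of radius $2L\ell$.

Let $h_1,\dots,h_L$ be independent uniformly random functions. For $z\in\Omega_{\min S}$, let $h^z$ be obtained by negating every $h_l$, $l\in S$, on the assignments that restrict to $z$.

For an injection $H:[m]\times\mathbb Z_N\to[L]$ and $x\in\mathbb Z_N^m$, put $S(x)=\{H(j,x_j):j\in[m]\}$. Draw $x,x'$ as in the definition of $\operatorname{Stab}_\rho$. Let $\lambda_1,\dots,\lambda_m$ be independent, each equal to 1 with probability $1-\gamma$ and otherwise uniform on $[0,1]$. With $\xi$ uniform in $[0,1)^{\Omega_L}$, put
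$$f=\sum_j\lambda_jh_{H(j,x_j)},\qquad y=\lfloor f+\xi\rfloor .$$
Let $y^{\omega,0}$ and $y^{\omega,1}$ be $y$ with its entry at $\omega$ replaced by $\lfloor f(\omega)\rfloor$ and $\lfloor f(\omega)\rfloor+1$.

There is a test of type 1 for every $S$, and a test of each other type for every $H$. The *cost* of a test is the expectation of its entry below over all the random choices.

| Type | Quantity | Budget |
|---|---|---|
| 1 | $\sum_{z\in\Omega_{\min S}}\mathbf 1[X_S(h)\ne X_S(h^z)]$ | $1$ |
| 2 | $\mathbf 1[X_{S(x)}(h)\ne X_{S(x')}(h)]$ | $1/(20C)$ |
| 3 | $\mathbf 1[X_{S(x)}(h)\ne Y(y)]$ | $\zeta$ |
| 4 | $\sum_{\omega\in\Omega_L}\mathbf 1[Y(y^{\omega,0})\ne Y(y^{\omega,1})]$ | $2/\sqrt m$ |

**Lemma 8** *For fixed views and any $\omega^*\in\Omega_L$, the intended values at $\omega^*$ keep every test within its budget.*

**Proof.** In type 1, only the restriction of $\omega^*$ contributes, and it contributes 1.

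A sum of $k$ independent uniform signs takes any given value with probability at most $(k+1)^{-1/2}$. Let $Z$ be a sum of $m$ such signs, and suppose that $\mathbb E(Z-Z')^2\le\epsilon m$. Splitting according to whether $|Z|\le\epsilon^{1/3}\sqrt m$ shows that $Z$ and $Z'$ differ in sign with probability at most $2\epsilon^{1/3}+m^{-1/2}$. This settles type 2 with $\epsilon=2-2\rho$, and type 3 with $\epsilon=\gamma+1/m$.

In type 4, only $\omega=\omega^*$ can contribute, and only if $f(\omega^*)\in[-1,0)$. Let $k$ be the number of $j$ with $\lambda_j=1$. The probability of this event is at most
$$\mathbb E(k+1)^{-1/2}\le\big((m+1)(1-\gamma)\big)^{-1/2}\le2/\sqrt m .\qquad\square$$

### What degree $r$ can prove

**Lemma 9** *Given $m$, $N$ and $\eta>0$, there is an $L$ with the following property. Let vectors $p_S$ in the unit ball of a real Hilbert space be indexed by the $m$-subsets of $[L]$. Suppose that $\langle p_S,p_{S'}\rangle\le\eta$ whenever $\max S<\min S'$. Then there are $mN$ elements of $[L]$ among which $\langle p_S,p_{S'}\rangle\le2\eta$ for all disjoint $S,S'$.*

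**Proof.** Call the order in which two disjoint $m$-sets interleave their *pattern*. Color each $2m$-set by the list of inner products for all patterns, rounded to multiples of a small $\epsilon$. By Ramsey's theorem, for large $L$ there is an arbitrarily large set on which every pair with pattern $P$ has inner product within $\epsilon$ of a number $c(P)$.

Let $P$ and $P'$ differ by exchanging adjacent elements of $S$ and $S'$. Fix the other $2m-2$ elements, leaving $q$ free positions at the place of the exchange. Moving the two elements gives vectors $u_i,u'_j$ for $i,j\in[q]$. Their inner product is within $\epsilon$ of $c(P)$ for $i<j$, and of $c(P')$ for $i>j$.

Hilbert's inequality, applied coordinatewise, gives
$$\Big|\sum_{i\ne j}\frac{\langle u_i,u'_j\rangle}{j-i}\Big|\le\pi q ,\qquad\text{whereas}\qquad\sum_{i<j}\frac1{j-i}\ge q(\ln q-1).$$
Hence $|c(P)-c(P')|\le2\epsilon+\pi/(\ln q-1)$. At most $m^2$ exchanges turn any pattern into the one with $\max S<\min S'$. Choosing $\epsilon$ small and $q$ large completes the proof. □

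Let $r\ge5$ bound the number of variables attached to a ball of radius $(L+1)\ell$. It depends only on $C$ and $s$.

**Lemma 10** *Under every $r$-local distribution, some test has expected cost greater than $C$ times its budget.*

**Proof.** Suppose not. Let $\theta$ consist of all views, together with values of the variables attached to $v_0,\dots,v_{L\ell}$, drawn from their local distribution. This is an ordinary random variable, and we draw $h$ after it.

*Step 1: decoding.* For $z\in\Omega_{\min S}$, put
$$w_S(z)=\Pr_h[X_S(h)\ne X_S(h^z)],\qquad W_S=\sum_zw_S(z).$$
The tests of type 1 give $\mathbb E_\theta W_S\le C$. If $W_S\le K$, let $p_S$ be the image of $w_S/K$ under restriction to $\Omega_0$. Otherwise let $p_S=0$. Each $p_S$ is a subprobability vector, so it lies in the unit ball for the inner product
$$\langle p,p'\rangle=\mathbb E_\theta\sum_{z\in\Omega_0}p(z)p'(z).$$

Let $\max S<l=\min S'$. Fix all steps and names whose indices are outside $\{(l-1)\ell+1,\dots,l\ell\}$. What remains is the game of Lemma 7. Its upper player knows the views in $S'$. Its lower player knows the views in $S$ and the view of layer 0.

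The upper player draws a label with probabilities $w_{S'}/K$ if $W_{S'}\le K$, and the lower player draws a label with probabilities $p_S$. Each answers with the restriction of the label, and gives an arbitrary legal answer with the remaining probability. They win whenever the labels agree on $\Omega_0$. These strategies have range $L\ell$, so $\langle p_S,p_{S'}\rangle\le\eta$.

Choose $H$ with image in the set provided by Lemma 9. Put $\bar p=\mathbb E_xp_{S(x)}$ and $\bar W=\mathbb E_xW_{S(x)}$. For each $x$, the $N$ sets $S(x+i\mathbf 1)$, $i\in\mathbb Z_N$, are pairwise disjoint. By convexity,
$$\mathbb E_\theta\|\bar p\|_2^2\le1/N+2\eta=3\eta .$$

We now have bounds on the expectations of five nonnegative functions of $\theta$. Dividing each by its bound and adding, we can fix a $\theta$ at which each is at most five times its bound. Thus $\bar W\le5C$ and $\|\bar p\|_2\le\sqrt{15\eta}=K^{-2}$, and the tests of types 2, 3 and 4 for $H$ have conditional costs at most
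$$1/4,\qquad5C\zeta,\qquad10C/\sqrt m .\tag{6}$$
From now on write $X(x,h)=X_{S(x)}(h)$. Stability and influences refer to $x$, with $h$ fixed.

*Step 2: splitting $X$ into small parts.* Greedily partition $\Omega_0$ into sets $Z_1,\dots,Z_K$ with $\bar p(Z_b)\le\|\bar p\|_1/K+\|\bar p\|_\infty$. Let $h^{(b)}$ be obtained by negating every $h_l$ on the assignments that restrict into $Z_b$. Put
$$D_b(x,h)=\mathbf 1[X(x,h)\ne X(x,h^{(b)})].$$
On the layers in $S$, the map $h\mapsto h^{(b)}$ is a composition of measure-preserving maps $h\mapsto h^z$. Hence
$$\mathbb E_{x,h}D_b\le K\bar p(Z_b)+\Pr_x[W_{S(x)}>K]\le\bar W/K+K\|\bar p\|_2\le6C/K .$$
For fixed $x$, the $N$ variables $D_b(x+i\mathbf 1,h)$ depend on disjoint layers, so they are independent. Thus $\mathbb E_xD_b$ has variance at most $1/N$ as a function of $h$. Since $\kappa\le2$,
$$\mathbb E_h(\mathbb E_xD_b)^\kappa\le(7C/K)^\kappa .\tag{7}$$

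The $K$ negations generate a measure-preserving action of $\{\pm1\}^K$ on $h$. For fixed $h$, expand
$$X(x,u\cdot h)=\sum_{I\subseteq[K]}c_I(x)\prod_{b\in I}u_b,\qquad u\in\{\pm1\}^K .$$
Since $X(x,-h)=-X(x,h)$, we have $c_\emptyset=0$. Half the change caused by negating $u_b$ is the part of this sum with $b\in I$, and its absolute value is $D_b$. Stability is nonnegative, and it does not decrease when a function is replaced by its absolute value. By orthogonality in $u$ and (6),
$$\frac12\le\mathbb E_h\operatorname{Stab}_\rho(X)=\mathbb E_h\sum_{I\ne\emptyset}\operatorname{Stab}_\rho(c_I)\le\sum_{b=1}^K\mathbb E_h\operatorname{Stab}_\rho(D_b).\tag{8}$$

*Step 3: no coordinate is influential.* The function $\hat Y(f)=\mathbb E_\xi Y(\lfloor f+\xi\rfloor)$ is continuous, and multilinear on each unit cube. Its partial derivative at $\omega$, taken from the right, is $\mathbb E_\xi[Y(y^{\omega,1})-Y(y^{\omega,0})]$. Put
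$$F(x,h)=\mathbb E_\lambda\hat Y(f),\qquad\Gamma(h)=\mathbb E_{x,\lambda}\|\nabla\hat Y(f)\|_1 .$$
By (6), $\mathbb E|X-F|\le10C\zeta$ and $\mathbb E_h\Gamma\le20C/\sqrt m$.

Define $F_j$ like $F$, but with $\lambda_j=0$. It does not depend on $x_j$. As $\lambda_j$ runs through $[0,1]$, every entry of $f$ moves at unit speed, so $\hat Y$ changes at rate at most $\|\nabla\hat Y\|_1$. The law of $\lambda_j$ dominates $\gamma$ times Lebesgue measure on $[0,1]$. Therefore
$$\mathbb E_x|F-F_j|\le\Gamma(h)/\gamma\qquad\text{for all }j\text{ simultaneously.}$$

Let $\tilde D_b=|F(x,h)-F(x,h^{(b)})|/2$, which lies in $[0,1]$. Comparing it with the same expression in $F_j$ gives
$$\max_j\operatorname{Inf}_j(\tilde D_b)\le\frac{\Gamma(h)+\Gamma(h^{(b)})}{2\gamma}.$$
By Markov's inequality and the choice of $m$, this exceeds $\tau$ with probability at most $\zeta$ over $h$. For all other $h$, (5) applies to $\tilde D_b$.

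We have $\mathbb E|D_b-\tilde D_b|\le10C\zeta$. On functions with values in $[0,1]$, both $\operatorname{Stab}_\rho(g)$ and $(\mathbb Eg)^\kappa$ are 2-Lipschitz in the $L_1$ norm. With (7), this gives
$$\mathbb E_h\operatorname{Stab}_\rho(D_b)\le(7C/K)^\kappa+42C\zeta .$$
Substituting in (8) yields $1/2\le1/8+42/400$, a contradiction. □

### Proofs of the main statements

**Proof of Theorem 2.** Divide the cost of each test by its budget. The vectors of expected normalized costs of $r$-local distributions form a compact convex set. By Lemma 10, every such vector has a coordinate greater than $C$. By the minimax theorem, some convex combination $\psi$ of the normalized costs satisfies $\tilde{\mathbb E}\psi\ge C$ for all $r$-local distributions.

Now give the variables their intended values under the free law. For fixed views, all variables in a test are functions of one random element of $\Omega_L$, by the consistency in Lemma 5. Lemma 8 shows that $\psi$ has expectation at most 1.

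The function $\psi$ is a weighted count of violated conditions $X=X'$ and $X=-X'$. Replace each by a path from $X$ to $X'$ with new inner variables, of length 4 or 3 respectively, and give its edges the weight of the condition. Let $\phi$ be the resulting uncut posiform. A violated condition leaves an edge of its path uncut. Since $r\ge5$, we get $\tilde{\mathbb E}\phi\ge C$ for all $r$-local distributions, that is, $\phi-C\in\mathcal G_r$.

Let the intended values alternate along each path, starting from $X$. They are still simple functions of radius $2L\ell$, and $\phi=\psi$ on them.

There are at most $A|V|$ variables, where $A$ depends only on $C$ and $s$. Given $n$, take $|V|=2\lfloor n/(2A)\rfloor$ and pad with unused variables whose intended values are constant. By Lemma 6, the free law gives a point of $\mathbf S^s_k$ for all $k\le\delta n$, for some $\delta=\delta(C,s)>0$. At this point $L_\phi\le1$. □

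**Proof of Corollary 3.** Apply Theorem 2 with $5C$, $s=2$ and $n/2$ variables. Let $\tilde{\mathbb E}$ be the functional with $\tilde{\mathbb E}\phi\le1$ constructed above. For distinct literals put $d(u,v)=\tilde{\mathbb E}(u-v)^2+\epsilon$, where $\epsilon>0$ and $\epsilon\sum w_{ij}\le1$. By Lemma 1, on any set of at most $\delta n/2$ literals, $d$ is the sum of a metric induced by a distribution on cuts and a multiple of the discrete metric. So it embeds isometrically in $\ell_1$.

Suppose that $d'$ is $2r$-consistent and $d\le d'\le Cd$. Given at most $r$ variables, let $A$ be the set of their literals, and let subsets of $A$ arrive as a Poisson process with intensity $\nu_A$. Make a literal $u$ true if the first subset separating $u$ from $\bar u$ contains $u$. This defines an $r$-local distribution.

Literals $u$ and $v$ get different values only if the first subset that decides either of them separates $u$ from $v$, or $\bar u$ from $\bar v$. Since $d'(u,\bar u)\ge1$, this has probability at most $2Cd(u,v)$. So $\phi$ has expectation at most $2C\sum w_{ij}\,d(x_i,\bar x_j)\le4C$. This contradicts $\phi-5C\in\mathcal G_r$. Renaming $2r$ and $\delta/2$ gives the statement. □

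**Proof of Proposition 4.** Fix a point of $\mathbf R_k$ and split the variables into $q=\lceil n/(k-2)\rceil$ blocks of size at most $k-2$. For each block $i$, draw a random point of $\mathbf{SL}$ that is integral on the block and whose mean is the fixed point. Write $z_i(u)$ for the value it gives to the literal $u$.

With $\vartheta$ uniform in $(1/2,1)$, let $g_i(u)$ be $1$ if $z_i(u)>\vartheta$, $-1$ if $z_i(u)<1-\vartheta$, and $0$ otherwise. Make $u$ true if the first nonzero $g_i(u)$ is $1$. If the term $u\bar v$ becomes true, then $g_i(u)>g_i(v)$ for some $i$. For each $i$ this has probability at most $2\,\mathbb E(z_i(u)-z_i(v))_+$. By the inequalities of $\mathbf{SL}$, that is at most twice the value of $L_{u\bar v}$ at the fixed point. Linear terms are the case $v=\bar u$. Summing over blocks and terms proves the bound. □

To summarize, for each $C$ there are constants $r$ and $\delta>0$ and, for all large $n$, an uncut posiform $\phi$ such that for $2\le k\le\delta n$,
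$$\operatorname{lb}(\mathbf P_k,\phi)\le\operatorname{lb}(\mathbf R_k,\phi)\le\operatorname{lb}(\bar{\mathbf R}_k,\phi)\le\operatorname{lb}(\mathbf S^2_k,\phi)\le1,\qquad\operatorname{lb}(\mathbf Q_r,\phi)\ge C .$$
In the other direction, the semidefinite bound can exceed the bound from $\mathbf Q_r$ by any constant factor, for every fixed $r$ (Goemans and Williamson 1995; Charikar, Makarychev, and Makarychev 2009). Our $r$ and $1/\delta$ come from Ramsey's theorem and are very large. We do not know whether one value of $r$ works for all $C$.
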